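\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Unif}{\mathsf{U}}
\newcommand{\Sub}{\mathsf{S}}

\allowdisplaybreaks

\begin{document}
\title{On the Computational Cost of Collusion in\\ Differentially Private Online Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online recommendation system uses the opinions of $n$ voters to advise a client for $T$ rounds. Gilbert, Liu and Yu showed that if enough voters share the client's taste, an efficient algorithm can keep the voters differentially private against that client while making $O(\log n)$ bad recommendations. We ask whether this remains true when many clients pool what they are told. With unlimited computation it does. Our main result is that in polynomial time it does not, assuming the partite bipartite planted clique conjecture, for systems that serve each client separately as in the original model. Fix any constants $c$ and $\gamma>0$. Even if every client has $T^c$ perfectly like-minded voters, such a system cannot guarantee $T^{1/4-\gamma}$ expected loss once the numbers of voters and colluding clients are large enough polynomials in $T$. We also give an efficient algorithm whose loss is a small power of $n$. Together, these results show that efficient systems of this kind face a polynomial trade-off between quality and privacy.
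\end{abstract}

\section{Introduction}
Consider a news site whose readers vote on each day's articles. A client asks the site for an article, reads it, and reports whether it was a good choice. Over time the site works out which voters have the client's taste and follows them. In doing so it reveals something about how they voted.

Gilbert, Liu and Yu~\cite{GLY} formalized this problem using differential privacy~\cite{DMNS}. Suppose that $P$ of the $n$ voters are \emph{peers} of the client, meaning that they only vote on objects that the client likes. Their p-REC algorithm is efficient, makes $O(\log\frac nP)$ bad recommendations in expectation, and has nearly the best privacy of any non-trivial algorithm. They concluded that quality and privacy hardly conflict.

That analysis concerns one client. A real site has many, and an attacker can open many accounts; attacks on recommendation systems with fake accounts are well known~\cite{Calandrino}. The guarantee obtained by composition weakens with every account. We would like a system that keeps the logarithmic loss and protects its voters from all of its clients at once.

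Such a system exists if running time is ignored, as we deduce from known results on private query release. Our main result is that, under a planted clique conjecture, no such system that serves its clients separately is efficient. The loss must grow from logarithmic to polynomial in the number of rounds $T$, and no fixed polynomial number of peers prevents this. The result covers every system that privately trains a model on the votes and lets each client personalize it, whatever form the model takes.

The learning problem itself is easy: without privacy, the Halving algorithm solves it. Logarithmic loss, polynomial time and privacy against a coalition are pairwise compatible, and the difficulty lies in having all three. Section~\ref{sec:results} gives the precise statements.

\section{Model and Problem Statement}
\subsection{Recommendation System Model}
We use the model of~\cite{GLY} with two new objects in each of $T$ rounds, named $+1$ and $-1$. In round $t$, each voter $i$ casts a vote $v_i[t]\in\{\pm1\}$. We call $v_i\in\{\pm1\}^T$ the voter's \emph{row}, and the collection $\mathcal V$ of all rows the \emph{voting pattern}. After seeing the votes of the round, the system recommends an object to a client $C$ and learns whether $C$ likes it. A client likes at least one object in every round, and a round is \emph{strict} for $C$ if $C$ likes exactly one. The \emph{loss} is the number of recommended objects that $C$ dislikes.

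A voter is a \emph{peer} of $C$ if it never votes on an object that $C$ dislikes. In the notation of~\cite{GLY}, we take $m=2$, $R=0$ and $D=T$. Our lower bound then also applies to any larger radius $R$, if the same loss is required, and to any constant $m\ge2$, by adding objects that nobody likes or votes on.

As in~\cite{GLY}, the system \emph{serves clients separately}. There is one execution $\mathcal A(C,\mathcal V)$ for each client, and it sees the votes and the feedback of that client only. We give the system one extra power: in addition to their own coins, all executions share a secret random string.

With the shared string, all executions can compute the same noisy summary of the votes. The model therefore includes every \emph{billboard} system~\cite{Hsu}, which publishes a private summary of the votes and leaves the rest to the clients. It is more general, because each execution may also consult the raw votes.

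\subsection{Differential Privacy against a Coalition}
Two voting patterns are \emph{adjacent} if one is obtained from the other by deleting a voter. Let $n$ be an upper bound on the number of voters, and let $P$ be a lower bound on the number of peers.

\begin{definition}\label{def:dp}
An algorithm $\mathcal A$ preserves \emph{$(\epsilon,\delta)$-differential privacy against $N$ clients} if
\[
\Pr\big[(\mathcal A(C_j,\mathcal V))_j\in S\big]\le e^{\epsilon}\Pr\big[(\mathcal A(C_j,\mathcal V'))_j\in S\big]+\delta
\]
for every set $S$, all adjacent $\mathcal V,\mathcal V'$ with at most $n$ voters, and every list of at most $N$ clients $C_j$, each having at least $P$ peers in both patterns.
\end{definition}

The privacy analysis of p-REC relies on the same promise about peers. Keeping it makes our lower bound stronger. Our algorithms are private without it.

\subsection{Loss/Privacy/Efficiency Goal}
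The \emph{worst-case expected loss} is the largest expected loss over all patterns with at most $n$ voters and all clients with at least $P$ peers. The adversary is oblivious throughout: votes and preferences are fixed in advance. An algorithm knows $T$, $n$, $P$, $N$, $\epsilon$ and $\delta$. It is \emph{efficient} if each execution takes time polynomial in $n$ and $T$. We study the loss of efficient algorithms that are private against many clients.

\subsection{Computational Assumption}
Consider a sign matrix with $n_1$ rows, whose columns form $K$ blocks of $\lambda$ columns each. In the \emph{null} case the matrix is uniformly random. In the \emph{planted} case we start from a uniformly random matrix, choose $k_1$ random rows and one random column from each block, and set the resulting $k_1\times K$ submatrix to $+1$.

\begin{conjecture}[Partite bipartite planted clique]\label{conj}
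Fix $\eta>0$ and a growing sequence of parameters such that $n_1$ and $K\lambda$ are polynomial in one another, $k_1\le n_1^{1/2-\eta}$ and $K\le(K\lambda)^{1/2-\eta}$. No randomized polynomial-time algorithm distinguishes the two cases with error probability tending to $0$.
\end{conjecture}

This is a weak form of the $k$-\textsc{bpc} conjecture of Brennan and Bresler~\cite[Conjecture~2.3]{BB}, who give low-degree and statistical query evidence for their conjectures. See also~\cite{FGRVX}.

\section{Related Work}
\paragraph{Private Recommendation and Online Learning.} The closest work is~\cite{GLY}, which treats $N=1$ and $\delta=0$. Offline private recommendation algorithms typically release a summary that each user personalizes~\cite{MM,JTT}. Most work on private prediction from expert advice protects the loss sequence and treats the experts as public~\cite{Asi}. Here the experts are the private data.

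\paragraph{Hardness of Private Query Release.} Dwork et al.~\cite{DNRRV} connected private query release to traitor tracing. This connection gives hardness for queries that evaluate cryptographic decryption~\cite{Ullman,KMUZ,KMUW}. For simple queries, hardness is known when the output must be synthetic data~\cite{UV} or a coreset~\cite{Coreset}.

These results do not apply to our problem. A client can only express likes and dislikes, and the system may represent its knowledge in any way. Moreover, a query release algorithm fails if one answer is wrong, whereas a recommendation algorithm may make mistakes and learn from them. We must force polynomially many mistakes on a client whose peers never change.

Our proof does borrow from this literature. Changing one user at a time to find an influential user is the standard tracing argument. Combining security against very few queries with a second moment bound follows~\cite{KMUZ,KMUW}. Detecting a user through many small correlations is the idea of fingerprinting attacks~\cite{BUV}.

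\paragraph{Planted Cliques.} Georgiev and Hopkins~\cite{GH} derived computational lower bounds for private estimation from the conjectures of~\cite{BB}, by showing that certain private algorithms are robust. That route is not available here, since Halving is efficient and already tolerates arbitrary non-peers. Hiding a prescribed matrix inside a random one, with short secret pointers into it, is an idea from the cryptography of planted graphs~\cite{ABIKN}. Amplification of the distinguishing advantage for planted cliques is studied in~\cite{HS}; we prove the simple form that we need.

\section{Our Results and Contributions}\label{sec:results}
\paragraph{Main results.} Our main result is the following lower bound. To our knowledge, it is the first computational lower bound for private online recommendation.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. For every integer $c\ge1$ there is an integer $c'=O(c^3)$ such that the following holds for every $\gamma>0$. Let $P=T^c$ and $n=N=T^{c'}$. No efficient algorithm that serves clients separately can, for all sufficiently large $T$, both guarantee $T^{1/4-\gamma}$ worst-case expected loss and preserve $(c\ln T,\frac1n)$-differential privacy against $N$ clients.
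\end{theorem}

Two upper bounds, obtained with known tools, put this result in context. Both algorithms serve clients separately. The first shows that the obstacle is computational.

\begin{theorem}\label{thm:unbounded}
Let $0<\epsilon\le1$ and $0<\delta<1$. There is a threshold
\[
P^*=\frac{T^{3/2}}{\epsilon}\cdot\mathrm{polylog}\Big(n,T,\frac1\epsilon,\frac1\delta\Big)
\]
such that, for $P\ge P^*$, an algorithm with unlimited running time guarantees $\log_{4/3}\frac nP+1$ worst-case expected loss and preserves $(\epsilon,\delta)$-differential privacy against any number of clients.
\end{theorem}

The second shows what remains possible in polynomial time.

\begin{theorem}\label{thm:efficient}
Fix an even integer $h\ge2$. If $T\ge2$ and $P\ge\frac2\epsilon(h+1)T^{h+1}\ln T$, then an efficient algorithm guarantees $\lceil4h(n/P)^{2/h}\rceil$ worst-case expected loss and preserves $(\epsilon,0)$-differential privacy against any number of clients.
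\end{theorem}

\paragraph{Discussion of our results.} Take $P=T^c$ with $c\ge2$, $n=T^{c'}$, $\epsilon=1$ and $\delta=\frac1n$. The picture is then as follows.
\begin{center}
\renewcommand\arraystretch{1.15}
\begin{tabular}{llll}
\hline
Private against & Time & Loss & Source\\
\hline
nobody & polynomial & $O(\log T)$ & Halving~\cite{CL}\\
one client & polynomial & $O(\log T)$ & p-REC~\cite{GLY}\\
any number of clients & unlimited & $O(\log T)$ & Theorem~\ref{thm:unbounded}\\
$n$ clients & polynomial & more than $T^{1/4-\gamma}$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
The last line, which assumes Conjecture~\ref{conj}, is exponentially worse than the others. It remains true when $\epsilon$ is as large as $c\ln T$.

The results also describe how loss depends on the size of the population. Suppose that $P=T^c$ with $c\ge4$, and that we want an efficient, collusion-resistant algorithm with loss $O((n/P)^\beta)$ for all $n$. Theorem~\ref{thm:efficient} achieves $\beta=O(1/c)$. Theorem~\ref{thm:lower}, with $\gamma=\frac18$, forces $\beta=\Omega(1/c^3)$. So more peers buy a smaller exponent, but no fixed polynomial number of peers restores the logarithm.

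The lower bound has two limits. It does not cover systems that use one client's feedback to serve another, and we do not know whether such systems can escape it. Also, its clients are strict in only about $T^{1/4}$ rounds, so it says nothing about clients that are strict in almost every round.

\section{Preliminaries}
We use the following standard facts.

First, if the output distributions of two executions satisfy the inequality of Definition~\ref{def:dp} and $X$ is a function of the output with values in $[0,\Lambda]$, then integrating the tail probabilities gives
\begin{equation}\label{eq:dp}
\E[X]\le e^\epsilon\,\E'[X]+\delta\Lambda.
\end{equation}

Second, the total variation distance between two product distributions is at most the square root of the sum of the $\chi^2$-divergences of their factors. This follows from Pinsker's inequality, since relative entropy is additive and is at most the $\chi^2$-divergence.

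Third, for a vector space $W$ over the field $\F_q$, put $\mu(W)=(-1)^{\dim W}q^{\binom{\dim W}{2}}$. The $q$-binomial theorem~\cite{Stanley} states that, for every finite-dimensional space $A$ and every real $t$,
\begin{equation}\label{eq:qbin}
\sum_{W\le A}\mu(W)\,t^{\dim W}=\prod_{i=0}^{\dim A-1}(1-q^it),
\end{equation}
where the sum is over all subspaces of $A$.

Finally, Theorem~\ref{thm:unbounded} uses the PREM mechanism of Ghazi et al.

\begin{theorem}[{\cite[Theorem~3.1]{PREM}}, with relative error $0.1$]\label{thm:prem}
Let $\mathcal F$ be a family of Boolean queries on a finite domain $\mathcal X$, let $0<\epsilon\le1$, and let $\delta,\beta\in(0,1)$. There is a mechanism on datasets of $n$ records, $(\epsilon,\delta)$-differentially private under replacement of a record, with the following guarantee. With probability at least $1-\beta$, for every query in $\mathcal F$, its estimate of the true count $X$ lies in $[0.9X-\alpha,\,1.1X+\alpha]$, where
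\[
\alpha=\tilde O\Big(\frac1\epsilon\Big(\log n\log\frac1\delta\Big)^{3/2}\sqrt{\log|\mathcal X|}\,\log\frac{|\mathcal F|}{\beta}\Big).
\]
\end{theorem}

\section{The Setting with Unlimited Computation}
We begin with the easier setting, in which Halving can be run on a private summary.

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Pad the voting pattern to exactly $n$ records with a dummy record on which all queries are false. Deleting a voter then amounts to replacing a record. In round $t$, apply Theorem~\ref{thm:prem} to the first $t$ votes of each voter, with parameters $(\epsilon/T,\delta/T)$ and $\beta=T^{-2}$. The queries are all conjunctions that fix at most $\log_{4/3}n+1$ votes. Let $\alpha$ bound the additive error in all rounds, and put $P^*=5\alpha$.

The mechanism takes its coins from the shared string, so every execution uses the same $T$ summaries. These are jointly $(\epsilon,\delta)$-differentially private by basic composition, and the executions use the votes in no other way.

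Call a voter \emph{surviving} if it voted on the liked object in every round in which the client has incurred a loss. In each round, recommend the object with the larger estimated number of surviving voters.

With probability at least $1-\frac1T$ all estimates are accurate. In that case, suppose that a loss reduces the number of surviving voters from $X$ to $X'$. Then
\[
0.9X'-\alpha\le1.1(X-X')+\alpha.
\]
Peers always survive, so $X\ge P\ge5\alpha$, and hence $X'\le0.55X+\alpha\le\frac34X$. By induction there are at most $\log_{4/3}\frac nP$ losses, and every count that we need is among the queries. The failure event adds at most $1$ to the expected loss.
\end{proof}

\section{The Setting with Polynomial-Time Computation}
\subsection{Lower Bound}
In this section we prove Theorem~\ref{thm:lower}. We first explain the idea with an example.

Suppose that Alice has $2P$ peers and that all other votes are random. An algorithm with small loss is usually right in her strict rounds. Fix such a round, and make her peers vote randomly from that round on, one peer at a time. At the end the algorithm can only guess. So a typical peer, say Bob, changes the probability of a correct recommendation by $\Omega(1/P)$. Alice cannot detect so small a change. But if Bob had this influence on far more than $P^2$ clients, they could detect him together.

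There are three obstacles. First, Bob has only $T$ votes, yet he must be a peer of far more than $P^2$ clients, each with many strict rounds. We arrange this by associating voters with polynomials on a plane and clients with their restrictions to curves. Second, the algorithm might discover this structure and stop depending on Bob. We use Conjecture~\ref{conj} to show that each single execution sees only the example above. Third, Bob's clients overlap heavily, so their recommendations can be correlated even when he is absent. We construct a linear filter that removes all of these correlations and keeps his influence.

\paragraph{Parameters.} Put $k=22c$ and $c'=2k^3$. We may assume that $\gamma<\frac14$ is rational. Suppose for contradiction that $\mathcal A$ has all the properties in Theorem~\ref{thm:lower}. Let $q$ be a sufficiently large power of $2$, and set
\begin{gather*}
K=q^2,\qquad\lambda=\lceil q^{2+\gamma}\rceil,\qquad T=K\lambda,\qquad Q=q^{5c},\qquad M=2k^2,\qquad\zeta=q^{-k^2},\\
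\rho=q^{-3k^3},\qquad\rho_0=2^k\rho,\qquad\theta=\rho q^{-kM}=q^{-5k^3},\qquad n_0=2Q/\theta.
\end{gather*}
We will use $n_0$ voters and $q^{k+kM}$ clients. Since $q^4\le T\le q^5$, both numbers are at most $T^{c'}$. We also have
\begin{equation}\label{eq:params}
P\le Q,\qquad e^\epsilon\le Q,\qquad\delta\le\zeta,\qquad T^{1/4-\gamma}\le\frac q8,\qquad n_0\rho_0^2\le\frac{\zeta^2}{q^{3}}.
\end{equation}
The last inequality holds because $n_0\rho_0^2=2\cdot4^kq^{5c-k^3}$ and $k\ge22$.

\paragraph{Rounds, cells and the key.} Let $\F=\F_q=\{x_1,\dots,x_q\}$ and $\Sigma=\F^M$. Index the rounds by pairs $(z,u)\in\F^2\times\mathbb Z_\lambda$. The $\lambda$ rounds with a given $z$ form \emph{block} $z$. The blocks $(x_j,y)$ with $y\in\F$ form \emph{stage} $j$. The stages occur in the order $1,\dots,q$.

A \emph{cell} is a pair $e=(z,b)\in\F^2\times\Sigma$, and we say that it lies in block $z$. The \emph{key} gives every cell $e$ an independent uniform slot $u_e\in\mathbb Z_\lambda$ and an independent uniform sign $s_e\in\{\pm1\}$. The \emph{round of $e$} is $(z,u_e)$, and a row $v$ \emph{obeys} $e$ if $v[z,u_e]=s_e$.

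For a set $Z$ of cells in distinct blocks, let $\Sub(Z)$ be the uniform distribution on rows that obey every cell of $Z$. Write $\Unif=\Sub(\emptyset)$, and let $Z^{\le d}$ be the set of cells of $Z$ in the first $d$ stages.

\paragraph{Voter types and clients.} Let $\Phi$ be the space of univariate polynomials over $\F$ of degree less than $k$. Let $G=\Phi^M$, whose elements we view as maps from $\F$ to $\Sigma$. A \emph{type} is a pair $f=(f_0,f_1)\in G\times\Sigma$. For $\phi\in\Phi$, write
\[
f(x,y)=f_0(x)+yf_1\in\Sigma,\qquad f[\phi]=f_0+\phi f_1\in G.
\]
Thus $f[\phi]$ is the restriction of $f$ to the curve $y=\phi(x)$. For a type $f$ and a pair $(\phi,g)\in\Phi\times G$, define the sets of cells
\[
Z_f=\{(z,f(z)):z\in\F^2\},\qquad Z_{\phi,g}=\{((x,\phi(x)),g(x)):x\in\F\}.
\]
We use two properties of these sets.
\begin{itemize}
\item[(P1)] If $f[\phi]=g$, then $Z_{\phi,g}\subseteq Z_f$. Otherwise $|Z_{\phi,g}\cap Z_f|<k$, because a non-zero coordinate of $f[\phi]-g$ has fewer than $k$ roots.
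\item[(P2)] For uniform $f$, the variables $f[\phi]$ and $f_1$ are independent and uniform. In particular, given $f[\phi]=g$, the value $f(x,y)=g(x)+(y-\phi(x))f_1$ is uniform whenever $y\ne\phi(x)$.
\end{itemize}

For $1\le\ell\le q+1$, define the client $C^\ell_{\phi,g}$ as follows. In the round of each cell $e\in Z_{\phi,g}^{\le\ell-1}$, it likes only $s_e$. In all other rounds it likes both objects.

For $\ell\le q$, let $e$ be the cell of $Z_{\phi,g}$ in stage $\ell$. The \emph{score} of the execution for $C^\ell_{\phi,g}$ is $1$ if it recommends $-s_e$ in the round of $e$, and $0$ otherwise. We denote the score by $a_\phi(g)$, leaving $\ell$ implicit.

\paragraph{The real and ideal experiments.} Fix a stage $\ell$. Both experiments begin by drawing the key, a uniformly random ordering of the $n_0$ voters, and a uniformly random voter called the \emph{target}. Each voter $i$ before the target gets \emph{depth} $d_i=q$, and each voter after the target gets depth $d_i=\ell-1$. None of these choices is shown to $\mathcal A$. In both experiments the rows are drawn independently, given all other choices.

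In the \emph{real experiment}, the target has a given depth $d^*\in\{\ell-1,q\}$. Every voter $i$ gets an independent uniform type $f^{(i)}$, and we write $f^*$ for the type of the target. The target is \emph{active}, and every other voter is active independently with probability $\rho$. An active voter's row is drawn from $\Sub(Y_i)$, where
\[
Y_i=Z_{f^{(i)}}^{\le d_i}.
\]
All other rows are drawn from $\Unif$. The coalition consists of the clients $C^\ell_{\phi,g}$ for all $(\phi,g)\in\Phi\times G$.

The \emph{ideal experiment} has a single client $C^\ell_{\phi,g}$ and a parameter $d\in\{0,\ell-1,q\}$. The target's row is drawn from $\Sub(Z_{\phi,g}^{\le d})$. The row of every other voter $i$ is drawn from
\begin{equation}\label{eq:ideal}
(1-\theta)\,\Unif+\theta\,\Sub(Z_{\phi,g}^{\le d_i}).
\end{equation}
Let $\alpha_\phi(\ell,d)$ be the expected score. It does not depend on $g$, since the cells of $Z_{\phi,g}$ lie in blocks determined by $\phi$ and have independent uniform slots and signs.

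We first show that the target has influence in the ideal experiment. All expectations over $\phi$ are uniform over $\Phi$.

\begin{lemma}\label{lem:influence}
There are $\ell\in\{1,\dots,q\}$ and $d^*\in\{\ell-1,q\}$ such that
\[
\big|\E_\phi[\alpha_\phi(\ell,d^*)-\alpha_\phi(\ell,0)]\big|\ge\frac1{16Q}.
\]
\end{lemma}
\begin{proof}
Give depth $q$ to the first $j$ voters of the random ordering and depth $\ell-1$ to the others, and draw all $n_0$ rows from~\eqref{eq:ideal}. Let $p_j(\ell)$ be the expected score, averaged over $\phi$.

When $j=0$, the sign of the cell in stage $\ell$ is independent of its slot, the votes and the client. Hence $p_0(\ell)=\frac12$.

When $j=n_0$, the votes do not depend on $\ell$. The clients $C^\ell_{\phi,g}$ and $C^{q+1}_{\phi,g}$ have the same preferences before the round that determines the score. So their recommendations in that round have the same distribution, and $\sum_{\ell=1}^qp_{n_0}(\ell)$ is the expected loss of $C^{q+1}_{\phi,g}$.

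Every row drawn from the second component of~\eqref{eq:ideal} is a peer of this client. The number of such rows is binomial with mean $2Q$, so it is less than $P$ with probability at most $e^{-Q/4}$. The client has $q$ strict rounds, so by~\eqref{eq:params} its expected loss is at most $\frac q8+qe^{-Q/4}\le\frac q4$. Choose $\ell$ with $p_{n_0}(\ell)\le\frac14$.

The experiments for $p_{j-1}(\ell)$ and $p_j(\ell)$ differ only in the depth of the $j$th voter, which matters with probability $\theta$. The position of the target in the ordering is uniform, so
\[
\frac14\le\sum_{j=1}^{n_0}\big(p_{j-1}(\ell)-p_j(\ell)\big)=n_0\theta\cdot\E_\phi[\alpha_\phi(\ell,\ell-1)-\alpha_\phi(\ell,q)].
\]
Since $n_0\theta=2Q$, the lemma follows from the triangle inequality.
\end{proof}

\paragraph{Hiding the structure from a single execution.} We need Conjecture~\ref{conj} in a form with independent rows and small advantage. Let $\mathsf H_0$ be the distribution of $n_0$ independent uniform rows $w_i\in\{\pm1\}^{\F^2\times\mathbb Z_\lambda}$. To sample from $\mathsf H_1$, start from $\mathsf H_0$ and choose a uniform secret $u^0:\F^2\to\mathbb Z_\lambda$. Then \emph{plant} each row independently with probability $\rho_0$, by setting $w_i[z,u^0(z)]=+1$ for all $z$.

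\begin{lemma}\label{lem:amplify}
Assume Conjecture~\ref{conj}. Let $\mathcal D$ be a randomized test that runs in time polynomial in $q$ and takes $n_0$ rows and $O(\log q)$ bits of advice. For infinitely many $q$, and for every advice string, its acceptance probabilities under $\mathsf H_0$ and $\mathsf H_1$ differ by at most $\zeta$.
\end{lemma}
\begin{proof}
Suppose that for all large $q$ some advice string gives a difference greater than $\zeta$. Put $r=q\zeta^{-2}$, $n_1=qrn_0$ and $k_1=\rho_0n_1$. These are integers, and $n_1$ and $T$ are polynomial in one another. By~\eqref{eq:params} we have $k_1^2\le n_1/q$, and we also have $K\le T^{2/(4+\gamma)}$. So Conjecture~\ref{conj} applies to these parameters.

Given an instance, keep its first $rn_0$ rows. In the planted case, the indicators of the chosen rows are $rn_0$ draws without replacement from a two-color urn of size $n_1$. They are within total variation distance $4rn_0/n_1=4/q$ of independent draws~\cite{DF}.

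Split the rows into $r$ batches of $n_0$ rows. For each batch and each block, apply an independent uniform cyclic shift to the columns. This makes the secrets of the batches independent and uniform. Up to the error $4/q$, we obtain $r$ independent samples of $\mathsf H_1$ in the planted case. In the null case we obtain $r$ independent samples of $\mathsf H_0$.

For every advice string, estimate the acceptance probability of $\mathcal D$ on these batches, and also on $r$ fresh samples of $\mathsf H_0$. Answer ``planted'' if the two estimates differ by more than $\zeta/2$ for some advice string. By Hoeffding's inequality, each estimate is within $\zeta/4$ of its mean except with probability $2e^{-q/8}$. There are polynomially many advice strings, so this algorithm runs in polynomial time and its error probability tends to $0$. This contradicts the conjecture.
\end{proof}

The next lemma is the core of the proof. An execution may well identify its client's strict rounds and peers. We must show that this does not help it to see the rest of the structure.

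\begin{lemma}\label{lem:simulate}
Assume Conjecture~\ref{conj}. For infinitely many $q$, the following holds in the real experiment for all $\ell$, $d^*$, $\phi$, $g$ and $f$:
\[
\big|\E[a_\phi(g)\mid f^*=f]-\alpha_\phi(\ell,d)\big|\le6\zeta,\qquad\text{where }
d=\begin{cases}d^*&\text{if }f[\phi]=g,\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Since $\mathcal A$ serves clients separately, the expectation of $a_\phi(g)$ is determined by a single execution. This is the only place where we need that restriction on the system.

We construct a test with advice $(\ell,d^*,\phi,g,f)$ that turns input rows $w_i$ into a voting pattern. Write $Z=Z_{\phi,g}$.

\emph{The test.} Draw slots and signs for the cells of $Z$ only. Draw the ordering, the target and the types as in the real experiment, with $f^*=f$. Put $J_i=Y_i\cap Z$.

Call a non-target voter \emph{matching} if $f^{(i)}[\phi]=g$, and \emph{hidden} otherwise. Make each matching voter active with probability $\rho$. Call the target and the active matching voters \emph{exposed}. The test does not decide which hidden voters are active.

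For every cell $e\notin Z$, draw a uniform shift $\pi_e\in\mathbb Z_\lambda$ and a uniform mask $\sigma_e\in\{\pm1\}^{\mathbb Z_\lambda}$. Then generate the rows as follows.
\begin{itemize}
\item An inactive matching voter gets a row from $\Unif$.
\item An exposed voter $i$ gets a row from $\Sub(J_i)$. Then, for every $e\in Y_i\setminus Z$, the block of $e$ is overwritten with $\sigma_e$.
\item A hidden voter $i$ gets a row from $(1-\rho)\Unif+\rho\Sub(J_i)$. This row obeys all of $J_i$ with probability
\[
\kappa_i=\rho+(1-\rho)2^{-|J_i|}\ge2^{-k},
\]
where the inequality uses (P1). If it does, then with probability $2^{-k}/\kappa_i$ we overwrite the blocks of all the cells $e=(z,b)\in Y_i\setminus Z$, setting
\[
v_i[z,u]=\sigma_e[u]\cdot w_i[z,u-\pi_e]\qquad\text{for all }u\in\mathbb Z_\lambda.
\]
\end{itemize}
The set $Y_i$ has at most one cell in each block, so overwriting never touches a block of $J_i$.

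Finally, the test runs $\mathcal A$ on this pattern with the client $C^\ell_{\phi,g}$, and outputs the score. The client and the score need only the slots and signs of $Z$. There are polynomially many cells and voters, so the test runs in polynomial time.

\emph{Collisions.} A \emph{collision} occurs if the sets $Y_i$ of two exposed voters share a cell outside $Z$. At least one voter in such a pair is matching. In blocks on the curve, that voter's cells belong to $Z$. In every other block its cell is uniform, by (P2), and independent of the other voter's type. So a given pair collides with probability at most $Kq^{-M}$.

Each non-target voter is exposed independently with probability $\theta$. The expected number of exposed pairs is therefore at most $2Q+2Q^2$, and a collision has probability at most $4Q^2Kq^{-M}\le\zeta$.

In the next two steps, we first fix the ordering, the target, the types and the set of exposed voters, and assume that there is no collision.

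\emph{Input from $\mathsf H_1$.} Complete the key by defining, for each $e=(z,b)\notin Z$,
\[
u_e=u^0(z)+\pi_e,\qquad s_e=\sigma_e[u_e].
\]
For every value of $u^0$, these slots and signs are independent and uniform. So the key has the correct distribution.

Condition on $u^0$ and the key, which fixes the shifts. The masks are still independent, and $\sigma_e$ is uniform subject to $\sigma_e[u_e]=s_e$. No mask is used by two exposed voters. Hence the exposed rows are independent, with distributions $\Sub(Y_i)$.

Now condition also on the masks, and consider a hidden voter $i$. Given that its initial row obeys $J_i$, that row has distribution $\Sub(J_i)$. Overwriting it using an unplanted $w_i$ leaves this distribution unchanged. Overwriting it using a planted $w_i$ changes the distribution to $\Sub(Y_i)$. The latter happens with total probability
\[
\kappa_i\cdot\frac{2^{-k}}{\kappa_i}\cdot\rho_0=\rho.
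\]
So the final row has distribution
\[
(1-\rho)\Unif+\rho\Sub(J_i)-\rho\Sub(J_i)+\rho\Sub(Y_i)=(1-\rho)\Unif+\rho\Sub(Y_i).
\]
The hidden rows are independent, and their distributions depend on the masks only through the key. Thus, without a collision, the test reproduces the real experiment exactly. Its acceptance probability under $\mathsf H_1$ is within $\zeta$ of $\E[a_\phi(g)\mid f^*=f]$.

\emph{Input from $\mathsf H_0$.} Condition on the slots and signs of $Z$. The overwritten blocks of hidden voters are now uniform and independent of the masks. So all rows are independent. An exposed row has distribution $\Sub(J_i)$, and a hidden row has distribution $(1-\rho)\Unif+\rho\Sub(J_i)$. At a cost of $\zeta$ in total variation, we use these distributions whether or not there is a collision.

The $\chi^2$-divergence of a hidden row from $\Unif$ is $\rho^2(2^{|J_i|}-1)\le\rho_0^2$. Replacing all hidden rows by uniform rows therefore costs at most $\sqrt{n_0\rho_0^2}\le\zeta$.

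An active matching voter has $J_i=Z^{\le d_i}$. Averaging over types and activity, the non-target rows now follow~\eqref{eq:ideal}. If $f[\phi]=g$, the target's row has distribution $\Sub(Z^{\le d^*})$, and we have reached the ideal experiment with $d=d^*$.

If $f[\phi]\ne g$, the target's row has distribution $\Sub(J)$ for a fixed set $J$ of fewer than $k$ cells. We show that it can be replaced by a uniform row. Besides the slots and signs of $Z$, condition only on the set $I$ of active matching voters and on their depths and rows. By symmetry, the target is uniform among the other $n'=n_0-|I|$ voters.

The joint density of these $n'$ rows, relative to uniform rows, is
\[
\frac1{n'}\sum_{i\notin I}2^{|J|}\,\mathbf 1[v_i\text{ obeys all of }J].
\]
Under uniform rows this has mean $1$ and variance at most $2^k/n'$. By Markov's inequality, $|I|>n_0/2$ has probability at most $2\theta$. So the replacement costs at most $2\theta+\sqrt{2^{k+1}/n_0}\le\zeta$, and we have reached the ideal experiment with $d=0$.

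In both cases, the acceptance probability under $\mathsf H_0$ is within $3\zeta$ of $\alpha_\phi(\ell,d)$. By Lemma~\ref{lem:amplify}, for infinitely many $q$ and all advice strings, the two acceptance probabilities are within $\zeta$ of each other. The errors sum to $5\zeta$. One more $\zeta$ covers the exponentially small error of implementing the test with fair coins.
\end{proof}

\paragraph{Filtering the scores.} For a subspace $W\le\Phi$ and a function $a:G\to\mathbb R$, let
\[
(A_Wa)(g)=\E_{g'\in W^M}[a(g+g')],\qquad\Pi=\sum_{W\le\Phi}\mu(W)A_W.
\]
Taking $t=-1$ in~\eqref{eq:qbin} gives
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_{W\le\Phi}|\mu(W)|\le q^{k(k+1)/2},\qquad\text{and hence}\qquad\Lambda\zeta\le q^{-6c}.
\end{equation}
Given the scores $a=(a_\phi)_{\phi\in\Phi}$, the coalition tests for a voter of type $f$ with the statistic
\[
\tau(a,f)=\E_\phi\big[(\Pi a_\phi)(f[\phi])\big].
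\]
The next lemma shows that this statistic is very small for a type that is independent of the scores, whatever those scores are.

\begin{lemma}\label{lem:filter}
For any functions $a_\phi:G\to[0,1]$, we have $|\tau(a,f)|\le\Lambda$ for every $f$, and $\E_f[\tau(a,f)^2]\le q^{-k}$ for uniform $f$.
\end{lemma}
\begin{proof}
The first bound follows from the definition of $\Lambda$. For the second, let $\chi$ be a character of the additive group $G$, and define the subspace
\[
N_\chi=\{\psi\in\Phi:\chi(\psi b)=1\text{ for all }b\in\Sigma\}.
\]
The group $W^M$ is generated by the elements $\psi b$ with $\psi\in W$ and $b\in\Sigma$. Hence $A_W\chi=\chi$ if $W\le N_\chi$, and $A_W\chi=0$ otherwise.

By~\eqref{eq:qbin} with $A=N_\chi$ and $t=1$, we get $\Pi\chi=\chi$ if $N_\chi=\{0\}$, and $\Pi\chi=0$ otherwise. So $\Pi$ is an orthogonal projection, and $A_W\Pi=0$ for every $W\ne\{0\}$.

Put $X_\phi=(\Pi a_\phi)(f[\phi])$. Since $f[\phi]$ is uniform and $\Pi$ is an orthogonal projection, $\E[X_\phi^2]\le1$. Now let $\phi'\ne\phi$, and let $W$ be the line spanned by $\phi'-\phi$. We have
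\[
f[\phi']=f[\phi]+(\phi'-\phi)f_1.
\]
By (P2), the last term is uniform in $W^M$ and independent of $f[\phi]$. Therefore
\[
\E\big[X_{\phi'}\mid f[\phi]\big]=(A_W\Pi a_{\phi'})(f[\phi])=0,
\]
and so $\E[X_\phi X_{\phi'}]=0$. Thus $\tau(a,f)$ is the average of $q^k$ orthogonal random variables, each with second moment at most $1$.
\end{proof}

We can now combine the three lemmas about the experiments.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a large $q$ for which Lemma~\ref{lem:simulate} holds, and take $\ell$ and $d^*$ from Lemma~\ref{lem:influence}. Put $\Delta_\phi=\alpha_\phi(\ell,d^*)-\alpha_\phi(\ell,0)$. Run the real experiment, and let $a$ be the coalition's scores. Let $a'$ be the scores of the same coalition when the target is deleted from the pattern.

\emph{With the target.} A uniform $g'\in W^M$ is zero with probability $q^{-M\dim W}$. Apply Lemma~\ref{lem:simulate} with $g=f[\phi]+g'$, for each value $f$ of $f^*$. Up to an additive error of $6\Lambda\zeta$, the expectation $\E[\tau(a,f^*)]$ equals
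\[
\E_\phi\sum_{W\le\Phi}\mu(W)\big(\alpha_\phi(\ell,0)+q^{-M\dim W}\Delta_\phi\big)=\E_\phi[\Delta_\phi]\prod_{i=0}^{k-1}(1-q^{i-M}).
\]
Here we used~\eqref{eq:qbin} with $t=1$ and with $t=q^{-M}$. The product is at least $\frac12$, so Lemma~\ref{lem:influence} gives
\begin{equation}\label{eq:in}
\E|\tau(a,f^*)|\ge\frac1{32Q}-6\Lambda\zeta.
\end{equation}

\emph{Without the target.} The key, the coalition and the remaining rows are jointly independent of $f^*$. So $a'$ is independent of $f^*$, and Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:out}
\E|\tau(a',f^*)|\le q^{-k/2}=q^{-11c}.
\end{equation}

\emph{Applying privacy.} Every active voter with $f^{(i)}[\phi]=g$ has depth at least $\ell-1$, so it is a peer of $C^\ell_{\phi,g}$. The number of such voters other than the target is binomial with mean at least $2Q-1$. By Chernoff's bound and a union bound, every client has at least $P$ peers in both patterns, except with probability $q^{k+kM}e^{-\Omega(Q)}\le\zeta$.

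Condition on the key, the target, $f^*$ and all rows. This fixes the coalition and two adjacent patterns, and it makes $|\tau|$ a fixed function of the recommendations with values in $[0,\Lambda]$. Whenever every client has $P$ peers, we may apply~\eqref{eq:dp}. Averaging, and using~\eqref{eq:params} and~\eqref{eq:out}, we get
\[
\E|\tau(a,f^*)|\le e^\epsilon q^{-11c}+\delta\Lambda+\zeta\Lambda\le q^{-6c}+2\Lambda\zeta.
\]
Together with~\eqref{eq:Lambda} and~\eqref{eq:in}, this gives $\frac1{32}q^{-5c}\le9q^{-6c}$, which is false for large $q$.
\end{proof}

\subsection{Algorithm}
We now prove Theorem~\ref{thm:efficient}. The algorithm releases noisy low-order Fourier coefficients of the votes, as in~\cite{Barak}. It recommends with a polynomial potential~\cite{CL}, averaged over the remaining mistakes as in the Binomial Weights algorithm~\cite{CFHW}. As usual, we treat Laplace sampling and real arithmetic as elementary operations.

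For every non-empty set $S$ of at most $h$ rounds, define
\[
F(S)=\sum_i\prod_{t\in S}v_i[t].
\]
Let $\hat F(S)$ be $F(S)$ plus independent Laplace noise of scale $T^h/\epsilon$, taken from the shared string. This value is available in round $\max S$.

Put $L=\lceil4h(n/P)^{2/h}\rceil$. We may assume that $L\le T$, since otherwise any fixed recommendation sequence suffices. Suppose that the client has incurred $j\le L$ losses, in rounds $t_1,\dots,t_j$, and let $y_1,\dots,y_j$ be the objects that it liked in those rounds. Define the potential
\[
\Psi=\sum_i\E\Big[\Big(\sum_{r=1}^jy_rv_i[t_r]+\sum_{r=j+1}^L\xi_r\Big)^h\Big],
\]
where the $\xi_r$ are independent uniform signs.

Suppose that $j<L$ in round $t$. Let $\Psi_+$ and $\Psi_-$ be the potentials that would follow a loss with liked object $+1$ and $-1$, respectively. Their average is $\Psi$, so we can write $\Psi_\pm=\Psi\pm\Gamma$. Expanding the $h$th power shows that $\Gamma$ is a sum of at most $L^h$ terms $\pm F(S)$, each with $|S|\le h$ and $\max S=t$.

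The algorithm computes $\hat\Gamma$ by substituting $\hat F$ for $F$, and recommends the sign of $\hat\Gamma$, breaking ties in favor of $+1$. After $L$ losses it always recommends $+1$. The running time is $n\,T^{O(h)}$.

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
\emph{Loss analysis.} Let $\nu=\max_S|\hat F(S)-F(S)|$. There are at most $T^h$ sets $S$. So with probability at least $1-\frac1T$,
\[
\nu\le\frac{(h+1)T^h\ln T}{\epsilon}\le\frac P{2T}.
\]
Assume that this holds. If the algorithm recommends $b$ and the client dislikes it, then the liked object is $-b$. The potential then changes by
\[
-b\Gamma\le-b\hat\Gamma+L^h\nu\le L^h\nu.
\]

The $h$th moment of a sum of $L$ random signs is at most $(hL)^{h/2}$. So the initial potential is at most $n(hL)^{h/2}\le\frac14PL^h$. After $L$ losses, the potential would be at most
\[
\tfrac14PL^h+L^{h+1}\nu\le\tfrac34PL^h.
\]
But at that point each peer would contribute $L^h$, and every other voter would contribute a non-negative amount because $h$ is even. So there are at most $L-1$ losses. The failure event adds at most $1$ to the expected loss.

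\emph{Privacy analysis.} Deleting a voter changes each of the at most $T^h$ values $F(S)$ by $1$. Hence $\hat F$ is $\epsilon$-differentially private by the Laplace mechanism~\cite{DMNS}. All executions use the same $\hat F$ and use the votes in no other way. The guarantee therefore holds against any number of clients.
\end{proof}

\end{document}
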